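\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{prop}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{assumption}{Assumption}
\newcommand{\R}{\mathbb{R}}
\newcommand{\T}{^{\top}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Sharp and Accelerated Rates for Alternating Gradient Descent in Matrix Factorization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study how the cost of factoring a rank-$r$ matrix $A$ by alternating gradient descent (AGD) depends on $\kappa=\sigma_1(A)/\sigma_r(A)$. Ward and Kolda proved that $O(\kappa^2\log(1/\epsilon))$ iterations give relative squared error $\epsilon$ when the left factor starts as a random sketch of $A$. For the same algorithm and sketch, with the right factor starting at zero, we prove the bound $O(\kappa\log(\kappa/\epsilon))$. We also show that no stable fixed step size has a better dependence on $\kappa$. With step sizes that follow a predetermined schedule, $\widetilde O(\sqrt\kappa\log(1/\epsilon))$ gradient steps suffice, whereas the known bound for Nesterov's method is linear in $\kappa$. These rates assume mild overparameterization. Without it they grow only by a polylogarithmic factor in $r$, where the earlier bounds grow polynomially. The proofs rest on a family of quadratic forms whose nonnegativity is propagated exactly by the discrete iteration. This tool also applies when $A$ is only approximately of low rank.
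\end{abstract}

\section{Introduction}

Given $A\in\R^{m\times n}$, we are interested in the number of gradient steps needed to solve
\begin{equation}\label{eq:obj}
\min f(X,Y)=\tfrac12\|XY\T-A\|_F^2,\qquad X\in\R^{m\times d},\ Y\in\R^{n\times d}.
\end{equation}
Unless stated otherwise, $A$ has rank $r\le d$. We write $\sigma_i=\sigma_i(A)$ and $\kappa=\sigma_1/\sigma_r$, and call $(X,Y)$ \emph{$\epsilon$-optimal} if $\|A-XY\T\|_F^2\le\epsilon\|A\|_F^2$. Direct methods solve \eqref{eq:obj} easily. Its interest lies in being a basic nonconvex problem on which one can hope to determine the true speed of gradient methods.

Ward and Kolda \cite{WK23} start from $X_0\propto A\Phi$, with $\Phi$ Gaussian, and from a small or zero $Y_0$. They show that AGD is $\epsilon$-optimal after $O(\kappa^2\log(1/\epsilon))$ iterations. Xu, Wang, Zhao, Ward and Tao \cite{XWZ24} obtain a $\kappa^2$ rate for simultaneous gradient descent, and reduce $\kappa^2$ to $\kappa$ with Nesterov momentum. Both analyses choose the parameters so that $X_t$ stays close to $X_0$. The iteration then behaves like a least squares solver with design matrix $X_0$, and its speed is set by $\sigma_1^2(X_0)/\sigma_r^2(X_0)\approx\kappa^2$.

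We show that with a step size of order $1/\sigma_1$ the iteration improves its own conditioning. After $O(\kappa\log\kappa)$ steps the ratio $\sigma_1^2(X_t)/\sigma_r^2(X_t)$ is $O(\kappa)$, and it stays so. Hence plain AGD attains the rate previously known only with momentum, and an accelerated version attains $\sqrt\kappa$ up to logarithms.

The scalar case suggests why. If $x$ and $y$ are small, the updates are close to $x\leftarrow x+\eta\sigma y$ and $y\leftarrow y+\eta\sigma x$. Both factors then grow at the exponential rate $\eta\sigma$, so a poor initial scale costs only a logarithm. For matrices the singular directions interact, and they leave this linear regime at different times. We avoid following them one by one. For a target accuracy $\lambda$, we construct a time-dependent quadratic form that is nonnegative at the start, remains nonnegative at every step, and at the final time expresses the inequality $\|A-X_TY_T\T\|\le\lambda$.

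\section{Preliminaries}

We use $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the spectral norm and $\|\cdot\|_F$ for the Frobenius norm. In terms of the residual $R=A-XY\T$, we have $\nabla_Xf=-RY$ and $\nabla_Yf=-R\T X$.

\begin{assumption}[Alternating gradient descent]\label{ass:agd}
Given a step size $\eta>0$, the iterates obey
\[
X_{t+1}=X_t-\eta\nabla_Xf(X_t,Y_t),\qquad Y_{t+1}=Y_t-\eta\nabla_Yf(X_{t+1},Y_t).
\]
\end{assumption}

\begin{assumption}[Initialization and key quantities]\label{ass:init}
Let $C\ge4$ and $0<\tau\le1$, and let $\Phi\in\R^{n\times d}$ have independent $\mathcal N(0,1/d)$ entries. Set
\[
X_0=\frac{1}{\sqrt\eta\,C\sigma_1}A\Phi,\qquad Y_0=0 .
\]
The rates are expressed through
\[
\rho=\tau\Bigl(1-\sqrt{\tfrac{r-1}{d}}\Bigr),\qquad K=\frac C\rho,\qquad \ell=\log(2K)>2,\qquad L=\log(4K\kappa).
\]
The step size satisfies $\eta\le\eta_*:=10^{-8}/(\ell^2\sigma_1)$. The failure probability is
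\[
\delta=(C_1\tau)^{d-r+1}+e^{-C_2d}+2e^{-d/2},
\]
with the absolute constants $C_1,C_2$ of Proposition~\ref{prop:rv}.
\end{assumption}

This is the initialization of \cite[Assumption 2]{WK23} with their parameter $D$ set to zero, as in \cite{XWZ24}. Our $\rho$ is theirs, and our $\delta$ is no larger than theirs.

The accelerated method groups its steps as follows. For an integer $\nu\ge2$, an \emph{$X$-block of order $\nu$} consists of $\nu-1$ consecutive gradient steps in $X$, with $Y$ held fixed and with step sizes
\[
\eta/\sin^2(i\pi/\nu),\qquad i=1,\dots,\nu-1 .
\]
Its \emph{weight} is $H=(\nu^2-1)/3\ge1$. A $Y$-block is defined in the same way. A \emph{round} is an $X$-block followed by a $Y$-block of the same order. A round of order $2$ has weight $1$ and is exactly one iteration of AGD.

\section{Main results}

The following statement collects the two upper bounds. The constant $C$ is regarded as fixed.

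\begin{theorem}[Main result, informal]\label{thm:informal}
Let $A$ have rank $r\le d$, and initialize as in Assumption~\ref{ass:init} with $\eta=\eta_*$. With probability at least $1-\delta$, the following hold for all $\epsilon\in(0,1)$.
\begin{enumerate}
\item[(a)] AGD with the fixed step size $\eta$ is $\epsilon$-optimal at every iteration after
\[
T=O\Bigl(\ell^2\,\kappa\,\log\frac{\kappa K}{\epsilon}\Bigr).
\]
\item[(b)] An explicit sequence of blocks, chosen in advance, is $\epsilon$-optimal after
\[
O\Bigl(\ell\sqrt\kappa\,\bigl(L+\sqrt L\,\log(1/\epsilon)\bigr)\Bigr)
\]
gradient steps in total.
\end{enumerate}
\end{theorem}

Theorems~\ref{thm:fixed} and~\ref{thm:acc} are the precise versions. Four comments are in order.

\begin{enumerate}
\item If $d\ge(1+\alpha)r$ with $\alpha$ and $\tau$ fixed, then $\ell=O(1)$ and neither bound depends on $m,n,r$ or $d$. If $d=r$, then $\ell=O(\log 2r)$. Part (a) then pays a factor $\log^2(2r)$, where \cite{WK23} pays $r^2$ and the momentum bound of \cite{XWZ24} pays $r$.

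\item The step size in (a) does not depend on $\epsilon$ or $\sigma_r$. The dependence on $\kappa$ in (a), including the logarithm, cannot be improved by any other stable step size or scaling of $X_0$ (Theorem~\ref{thm:lower}).

\item For a matrix of arbitrary rank, AGD reaches spectral error $\lambda$ in $\widetilde O(\sigma_1/\lambda)$ iterations, for every $\lambda$ above the error level of the sketch (Theorem~\ref{thm:noisy}). No singular value gap is needed.

\item The results have limits. They concern alternating updates from $Y_0=0$, in exact arithmetic. The constant $10^{-8}$ comes from a crude path length estimate and is not meant as practical advice. We do not claim that (b) is optimal.
\end{enumerate}

\subsection{Our contribution and prior work}

Ye and Du \cite{YD21} gave a polynomial rate for fixed-step gradient descent on \eqref{eq:obj} from a small Gaussian initialization. Jiang, Chen and Ding \cite{JCD22} removed the polynomial dependence on the dimensions. The closest results to ours are those for the sketched initialization \cite{WK23,XWZ24}. The table lists the number of gradient steps, omitting factors logarithmic in $1/\epsilon$, $\kappa$, $1/\rho$ and the dimensions.

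\begin{center}
\begin{tabular}{llll}
\toprule
Reference & Method & Initialization & Steps\\
\midrule
\cite{YD21} & gradient descent & small Gaussian & $\mathrm{poly}(m,n,d)\,\kappa^4$\\
\cite{JCD22} & gradient descent & small Gaussian & $\kappa^3$\\
\cite{WK23} & AGD & sketch & $\kappa^2/\rho^2$\\
\cite{XWZ24} & gradient descent & sketch & $\kappa^2/\rho^2$\\
\cite{XWZ24} & Nesterov momentum & sketch & $\kappa/\rho$\\
Theorem~\ref{thm:fixed} & AGD & sketch & $\kappa$\\
Theorem~\ref{thm:acc} & AGD with scheduled blocks & sketch & $\sqrt\kappa$\\
\bottomrule
\end{tabular}
\end{center}

To our knowledge, $\kappa/\rho$ was the best global bound for \eqref{eq:obj} among gradient methods with scalar step sizes. Accelerated rates near a solution appear in \cite{LL20}. Preconditioned methods \cite{TMC21,LZMH25} remove $\kappa$ from the rate, but they invert Gram matrices of the factors and so form a different class.

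Several ingredients are borrowed. The invariance of the column span, and its use to turn a bound on $\sigma_r(X_t)$ into linear convergence, come from \cite{WK23}. The picture of singular directions emerging at rate $\sigma_i$ is familiar from \cite{SMG14,JCD22}. Lemma~\ref{lem:balance} is a discrete substitute for the conservation of $X\T X-Y\T Y$ under gradient flow \cite{ACH18,DHL18}. Proposition~\ref{prop:init} follows the range finder analysis of \cite{HMT11}. Acceleration by step sizes that are reciprocals of Chebyshev-type nodes is classical for quadratics \cite{You53}. Quadratic certificates of another kind are used for rank-one factorization in \cite{Moo26}. The main new ingredients are Lemma~\ref{lem:block}, the resulting Proposition~\ref{prop:compare}, and the argument for Lemma~\ref{lem:balance}.

\section{Preliminary lemmas}

Replacing $(A,X,Y)$ by $(\eta A,\sqrt\eta X,\sqrt\eta Y)$ turns $\eta$ into $1$. \emph{We use this normalization in this section and in all proofs}, and write
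\[
s=\|A\|,\qquad \mu=\sigma_r(A)=s/\kappa,\qquad \lambda_j=2^{-j}s
\]
for the rescaled matrix. Assumption~\ref{ass:init} then reads $X_0=A\Phi/(Cs)$ and $\ell\sqrt s\le10^{-4}$. The upper bounds use randomness only to obtain matrices $B,N$ such that
\begin{equation}\label{eq:init}
Y_0=0,\qquad \|X_0\|\le\tfrac78,\qquad A=X_0B+N,\qquad \|B\|\le Ks .
\end{equation}
We speak of the \emph{exact case} if, in addition, $A$ has rank $r$, $N=0$, and $X_0$ and $A$ have the same column span.

\begin{prop}[Initialization]\label{prop:init}
Let $A$ have rank at least $r$, let $A_r$ be a best rank-$r$ approximation, and put
\begin{equation}\label{eq:theta}
\theta(A)=\frac1\rho\Bigl(3\sigma_{r+1}(A)+\frac{\|A-A_r\|_F}{\sqrt d}\Bigr).
\end{equation}
Suppose $2\theta(A)\le\|A\|$. Under Assumption~\ref{ass:init}, with probability at least $1-\delta$, \eqref{eq:init} holds with $\|N\|\le\theta(A)$. If $A$ has rank $r$, then on this event we are in the exact case.
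\end{prop}

Appendix~\ref{app:init} contains the proof.

In the exact case, let $A=U\Sigma V\T$ be a compact SVD, and let the columns of $O\in\R^{d\times r}$ be an orthonormal basis of the row span of $X_0$. A gradient step in either factor preserves the form $X=U\bar XO\T$, $Y=V\bar YO\T$, and acts on $(\bar X,\bar Y)$ as the same step for the target $\Sigma$. \emph{In the exact case we therefore assume that all matrices are $r\times r$, and that $A$ and $X_0$ are invertible.}

\begin{lemma}[Block polynomial]\label{lem:fejer}
For a block of order $\nu$ and weight $H$, define polynomials $P$ and $\phi$ by
\[
P(x)=\prod_{i=1}^{\nu-1}\Bigl(1-\frac{x}{\sin^2(i\pi/\nu)}\Bigr)=1-x\phi(x).
\]
For $0\le x\le1$,
\[
\max\{0,1-Hx\}\le P(x)\le\frac1{1+Hx},\qquad \max\{1,Hx\}\le\frac{H}{\phi(x)}\le1+Hx .
\]
\end{lemma}

These are elementary properties of the Fej\'er kernel, verified in Appendix~\ref{app:fejer}. A step of size $\eta_i$ in $X$ adds $\eta_iRY$ to $X$ and multiplies $R$ on the right by $I-\eta_iYY\T$. By telescoping, and by symmetry, the two kinds of block act as
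\begin{equation}\label{eq:blocks}
\begin{aligned}
X&\mapsto X+R\,\phi(YY\T)Y, & R&\mapsto R\,P(YY\T) &&\text{($X$-block)},\\
Y&\mapsto Y+R\T\phi(XX\T)X,\quad & R&\mapsto P(XX\T)R &&\text{($Y$-block)}.
\end{aligned}
\end{equation}
For AGD, $\phi=1$ and $P(x)=1-x$.

Let $X_t,Y_t,R_t$ denote the state after $t$ rounds. We call a run \emph{stable through $T$} if $\|X_t\|\le1$ and $\|Y_t\|\le1$ for all $t\le T$. In that case none of the blocks in the first $T$ rounds increases $\|R\|$ or $\|R\|_F$.

We now introduce the quadratic forms. Call a triple $(a,k,b)$ of positive numbers \emph{admissible} if $ab=k(k+1)$. For fixed $\lambda>0$, and for $p\in\R^m$ and $q\in\R^n$, let
\[
\Psi^{a,k,b}_{X,Y}(p,q)=\lambda|p|^2+\lambda|q|^2-2p\T(A-XY\T)q+a|X\T p|^2+2k\ip{X\T p}{Y\T q}+b|Y\T q|^2 .
\]
We write $\Psi\succeq0$ if the form is nonnegative for all $(p,q)$.

\begin{lemma}[Propagation through one block]\label{lem:block}
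Let $\|Y\|\le1$, and let an $X$-block of weight $H$ map $X$ to $X_+$. For admissible $(a,k,b)$ put
\[
k'=k+\lambda Ha,\qquad b'=b+\lambda H(2k+1)+\lambda^2H^2a .
\]
Then $(a,k',b')$ is admissible, and
\[
\Psi^{a,k',b'}_{X,Y}\succeq0\quad\Longrightarrow\quad\Psi^{a,k,b}_{X_+,Y}\succeq0 .
\]
The same holds for a $Y$-block when $\|X\|\le1$, with the roles of $a$ and $b$ exchanged.
\end{lemma}

\begin{proof}
Expanding gives $k'(k'+1)=ab'$. Replace $(A,X,Y,\lambda)$ by $(HA,\sqrt HX,\sqrt HY,H\lambda)$. This multiplies both forms by $H$ and removes $H$ from the formulas for $k'$ and $b'$. By \eqref{eq:blocks} and Lemma~\ref{lem:fejer}, the update is now $X_+=X+RFY$, where $F$ acts on the eigenspace of $YY\T$ with eigenvalue $\xi$ as multiplication by a number $1/u$ with
\begin{equation}\label{eq:u}
\max\{1,\xi\}\le u\le1+\xi .
\end{equation}

Fix $(p,q)$ and set
\[
h=R\T p,\quad x=X\T p,\quad y=Y\T q,\quad e=Y\T Fh,\quad w=a/k,\quad \omega=\lambda w .
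\]
Then $X_+\T p=x+e$ and $p\T(A-X_+Y\T)q=\ip hq-\ip ey$. Since $wk=a$ and $wb=k+1$, comparing coefficients shows that
\[
2\ip ey+a|x+e|^2+2k\ip{x+e}{y}+b|y|^2=a|x|^2+2k\ip{x}{y+we}+b|y+we|^2-w|e|^2 .
\]
Let $\tilde q=(q+wFh)/(1+\omega)$, so that $y+we=(1+\omega)Y\T\tilde q$. We also have $k(1+\omega)=k'$ and $b(1+\omega)^2=b'+\lambda(1+\omega)$. Therefore
\begin{multline*}
\Psi^{a,k,b}_{X_+,Y}(p,q)-\Psi^{a,k',b'}_{X,Y}(p,\tilde q)\\
=\lambda|q|^2-\lambda|\tilde q|^2-2\ip{h}{q-\tilde q}-w|Y\T Fh|^2+\lambda(1+\omega)|Y\T\tilde q|^2 .
\end{multline*}
It suffices to show that the right side is nonnegative.

Multiply it by $\lambda$ and expand in an orthonormal eigenbasis of $YY\T$. Along an eigenvector with eigenvalue $\xi$, let $g$ be the coordinate of $\lambda\tilde q$ and let $g-v$ be that of $Fh$. Then $h$ has coordinate $u(g-v)$, and $\lambda q$ has coordinate $g+\omega v$. This eigenvector contributes
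\begin{multline*}
(g+\omega v)^2-g^2-2\omega u(g-v)v-\omega\xi(g-v)^2+(1+\omega)\xi g^2\\
=\bigl[\omega^2v^2+2(1+\xi-u)\,\omega vg+\xi g^2\bigr]+\omega(2u-\xi)v^2 .
\end{multline*}
By \eqref{eq:u}, $(1+\xi-u)^2\le\min\{1,\xi\}^2\le\xi$, so the bracket is nonnegative. The last term is nonnegative because $u\ge\xi$. The statement for $Y$-blocks follows by transposing $A$.
\end{proof}

\begin{prop}[Comparison principle]\label{prop:compare}
Assume \eqref{eq:init}, and consider $T\ge1$ rounds of weights $H_1,\dots,H_T$, stable through $T$. If $\lambda>0$, $\lambda\ge2\|N\|$, and
\[
\lambda^2\prod_{t=1}^{T-1}(1+2\lambda H_t)\ge2K^2s^2,
\]
then $\|R_T\|\le\lambda$.
\end{prop}

\begin{proof}
For $\gamma>0$, attach to time $T$ the admissible triple with $k=\gamma$ and $a=b=\sqrt{\gamma(1+\gamma)}$. Define triples at earlier times by applying Lemma~\ref{lem:block} to the blocks in reverse order.

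Undoing round $t$ from a triple $(a,k,b)$ increases both $a$ and $b$ by at least
\[
\lambda H_t(2k+1)=\lambda H_t\sqrt{1+4ab}\ge\lambda H_t\max\{1,2\min\{a,b\}\}.
\]
So $\min\{a,b\}\ge\lambda$ once round $T$ is undone, and each earlier round $t$ multiplies $\min\{a,b\}$ by at least $1+2\lambda H_t$. The triple at time $0$ thus has $a\ge2K^2s^2/\lambda$. For this $a$, \eqref{eq:init} gives
\begin{align*}
2p\T Aq&\le2Ks\,|X_0\T p|\,|q|+\lambda|p|\,|q|\\
&\le a|X_0\T p|^2+\frac{K^2s^2}{a}|q|^2+\frac\lambda2(|p|^2+|q|^2)\le a|X_0\T p|^2+\lambda|p|^2+\lambda|q|^2 .
\end{align*}
Since $Y_0=0$, this says that the form at time $0$ is nonnegative. By Lemma~\ref{lem:block}, so is the form at time $T$. Letting $\gamma\to0$ yields $2p\T R_Tq\le\lambda(|p|^2+|q|^2)$ for all $p,q$.
\end{proof}

\begin{corollary}\label{cor:decay}
Assume \eqref{eq:init} and $s\le1$. For $0<\lambda\le s$ put
\[
T(\lambda)=\Bigl\lceil\frac3\lambda\log\frac{2Ks}{\lambda}\Bigr\rceil .
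\]
If $\lambda\ge2\|N\|$ and AGD is stable through some $t\ge T(\lambda)$, then $\|R_t\|\le\lambda$.
\end{corollary}

\begin{proof}
We have $1+2\lambda\ge e^\lambda$ and $\lambda(t-1)\ge2\log(2Ks/\lambda)$. Apply Proposition~\ref{prop:compare} with all weights equal to $1$.
\end{proof}

This decay of the residual in turn forces stability. The link is the following bound on the movement of the factors.

\begin{lemma}[Movement over a window]\label{lem:window}
Suppose AGD is stable through $t+M$, $\|R_t\|\le\lambda$, and $M\le1/(2\lambda)$. Then
\[
\sum_{i=t}^{t+M-1}\|X_{i+1}-X_i\|\le3\sqrt\lambda\qquad\text{and}\qquad\sum_{i=t}^{t+M-1}\|Y_{i+1}-Y_i\|\le3\sqrt\lambda .
\]
\end{lemma}

Appendix~\ref{app:window} contains the proof. We will twice use the estimate
\begin{equation}\label{eq:sum}
\sum_{j\ge0}(\ell+j+1)2^{-j/2}\le3.5\,\ell+12\le10\,\ell .
\end{equation}

\begin{prop}[Stability]\label{prop:stable}
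Assume \eqref{eq:init} and $\ell\sqrt s\le10^{-4}$. If $0<\lambda\le s$ and $\lambda\ge2\|N\|$, then AGD is stable through $T(\lambda)$. In particular, it is stable for all time if $N=0$.
\end{prop}

\begin{proof}
Let $J$ be the largest index with $\lambda_J\ge\lambda$. Put $t_0=0$ and $t_j=T(\lambda_j)$ for $j\ge1$. Then $T(\lambda)\le t_{J+1}$ and $t_{j+1}\le6(\ell+j+1)/\lambda_j+1$.

The run is stable through $0$. Suppose it is stable through some $t<t_{J+1}$. For $j\le J$ and $t_j\le i\le t$ we have $\|R_i\|\le\lambda_j$, by monotonicity if $j=0$ and by Corollary~\ref{cor:decay} otherwise. Cut $[t_j,t_{j+1}]\cap[0,t]$ into windows of length $\lfloor1/(2\lambda_j)\rfloor\ge1/(4\lambda_j)$, the last possibly shorter. There are at most $4\lambda_jt_{j+1}+1\le25(\ell+j+1)$ windows. Lemma~\ref{lem:window} and \eqref{eq:sum} give
\[
\max\{\|X_t-X_0\|,\|Y_t\|\}\le75\sum_{j\ge0}(\ell+j+1)\sqrt{\lambda_j}\le750\,\ell\sqrt s\le\tfrac1{10}.
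\]
Hence $\|X_{t+1}\|\le\frac78+\frac1{10}+s\le1$, and then $\|Y_{t+1}\|\le\frac1{10}+s\le1$.
\end{proof}

The last lemma shows that $X_t$ is well conditioned once the residual falls below $\mu/2$.

\begin{lemma}[Smallest singular value of the left factor]\label{lem:balance}
In the exact case, suppose AGD is stable through $t\ge1$ and $\|R_t\|\le\mu/2$. Then
\[
\sigma_r^2(X_t)\ge\frac1{2/\mu+12\sqrt t}.
\]
\end{lemma}

\begin{proof}
We first show that
\begin{equation}\label{eq:balance}
X_t\T p=Y_t\T q\quad\Longrightarrow\quad|p|\le|q|+6\sqrt t\,|Aq| .
\end{equation}
Index the half-steps by $(X^{2i},Y^{2i})=(X_i,Y_i)$ and $(X^{2i+1},Y^{2i+1})=(X_{i+1},Y_i)$, with residuals $R^j$. Starting from $(p_{2t},q_{2t})=(p,q)$, define for $j=2t-1,\dots,0$
\[
\begin{array}{llll}
p_j=p_{j+1},& h_j=(R^j)\T p_j,& q_j=q_{j+1}-h_j&\text{($j$ even)},\\[2pt]
q_j=q_{j+1},& h_j=R^jq_j,& p_j=p_{j+1}-h_j&\text{($j$ odd)}.
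\end{array}
\]
For even $j$, passing from $j$ to $j+1$ adds the same vector $(Y^j)\T h_j$ to $(X^j)\T p_j$ and to $(Y^j)\T q_j$. For odd $j$ it adds $(X^j)\T h_j$ to both. So these two vectors agree for every $j$. Call their common value $z_j$, and note that $|z_{j+1}-z_j|\le|h_j|$. Since $Y_0=0$ and $X_0$ is invertible, $z_0=0$ and $p_0=0$.

Let $G_j=2p_j\T Aq_j-|z_j|^2$ and $G=G_{2t}\le2|p|\,|Aq|$. For even $j$ we have $A\T p_j-Y^jz_j=h_j$, whence
\[
G_{j+1}-G_j=2|h_j|^2-|(Y^j)\T h_j|^2\ge|h_j|^2 .
\]
The same lower bound holds for odd $j$ by symmetry. Thus $0=G_0\le G_j\le G$ and $\sum_j|h_j|^2\le G$.

The number $g_j=2p_j\T R^jq_j+|h_j|^2=G_j+|h_j|^2-|z_j|^2$ equals $|q_{j+1}|^2-|q_j|^2$ for even $j$, and $|p_{j+1}|^2-|p_j|^2$ for odd $j$. Therefore
\[
|p|^2=\sum_{j\text{ odd}}g_j,\qquad|q|^2\ge\sum_{j\text{ even}}g_j .
\]
As $g_j\le G_{j+1}-|z_j|^2$ and $|p|^2\ge0$, the first identity gives $\sum_{j\text{ odd}}|z_j|^2\le tG$. For even $j$, the bound $|z_j|\le|z_{j+1}|+|h_j|$ gives
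\[
g_{j+1}-g_j\le G_{j+2}-G_j+2|z_{j+1}|\,|h_j| .
\]
Summing over even $j$ and using Cauchy--Schwarz,
\[
|p|^2-|q|^2\le G+2\sqrt t\,G\le6\sqrt t\,|p|\,|Aq| .
\]
This implies \eqref{eq:balance}.

Now $X_tY_t\T=A-R_t$ is invertible. Take a unit vector $p$ with $X_tX_t\T p=\sigma_r^2(X_t)p$, and solve $Y_t\T q=X_t\T p$ for $q$. Since $|q|\le|Aq|/\mu$,
\[
|Aq|\le|X_tY_t\T q|+\tfrac\mu2|q|\le\sigma_r^2(X_t)+\tfrac12|Aq| .
\]
So $|Aq|\le2\sigma_r^2(X_t)$, and \eqref{eq:balance} gives $1\le2(1/\mu+6\sqrt t)\,\sigma_r^2(X_t)$.
\end{proof}

\section{Main results in detail}

The theorems below are stated in the original variables. We begin with the fixed step size.

\begin{theorem}\label{thm:fixed}
Let $A$ have rank $r\le d$, and run AGD under Assumptions~\ref{ass:agd} and~\ref{ass:init}. Put $T_1=\lceil6L/(\eta\sigma_r)\rceil$. With probability at least $1-\delta$, for all $t\ge T_1$,
\[
\sigma_r^2(X_t)\ge\frac{\sigma_r}{5}\qquad\text{and}\qquad\|A-X_tY_t\T\|_F\le\Bigl(1-\frac{\eta\sigma_r}5\Bigr)^{t-T_1}\|A\|_F .
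\]
In particular, for every $\epsilon\in(0,1)$, the pair $(X_t,Y_t)$ is $\epsilon$-optimal whenever
\[
t\ge\frac{7L+3\log(1/\epsilon)}{\eta\sigma_r}.
\]
\end{theorem}

\begin{proof}
By Proposition~\ref{prop:init} we may assume the exact case. By Proposition~\ref{prop:stable} the run is stable for all time. Since $T_1=T(\mu/2)$, Corollary~\ref{cor:decay} gives $\|R_t\|\le\mu/2$ for $t\ge T_1$. All matrices are $r\times r$ and $R_t=(I-X_tX_t\T)R_{t-1}(I-Y_{t-1}Y_{t-1}\T)$, so
\begin{equation}\label{eq:contract}
\|R_t\|\le(1-\sigma_r^2(X_t))\|R_{t-1}\|,\qquad\|R_t\|_F\le(1-\sigma_r^2(X_t))\|R_{t-1}\|_F .
\end{equation}
It remains to prove that $\sigma_r^2(X_t)\ge\mu/5$ for $t\ge T_1$.

Let $T_2=\lfloor1/(36\mu^2)\rfloor$. We have $\mu\le10^{-8}$ and
\[
\mu L=\frac{s(\ell+\log2\kappa)}{\kappa}\le s(\ell+1)\le10^{-8},
\]
so $T_2-T_1\ge1/(40\mu^2)$. Lemma~\ref{lem:balance} gives $\sigma_r^2(X_t)\ge\mu/4$ for $T_1\le t\le T_2$. By \eqref{eq:contract},
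\[
\|R_{T_2}\|\le e^{-1/(160\mu)}\le6(160\mu)^3\le\mu^2 .
\]
Suppose now that $\sigma_r^2(X_i)\ge\mu/5$ for $T_2\le i\le t$. Then
\[
\|X_{t+1}-X_{T_2}\|\le\sum_{i=T_2}^t\|R_i\|\le\mu^2\cdot\frac5\mu=5\mu .
\]
Hence $\sigma_r(X_{t+1})\ge\sqrt\mu/2-5\mu\ge\sqrt{\mu/5}$, which completes the induction.
\end{proof}

As the residual shrinks, blocks of larger weight become safe. A block of weight $H$ costs only $O(\sqrt H)$ gradient steps, and this is the source of the acceleration.

\begin{theorem}\label{thm:acc}
Let $A$ have rank $r\le d$, let $\epsilon\in(0,1)$, and initialize as in Assumption~\ref{ass:init} with $\eta=\eta_*$. For $0\le j\le J=\lceil\log_2\kappa\rceil$ set
\[
\nu_j=\Bigl\lceil2\sqrt{2^j/(\eta\sigma_1)}\Bigr\rceil,\qquad M_j=\lceil3\ell\rceil+2j+2,\qquad\Theta=\sum_{j=0}^JM_j\frac{\nu_j^2-1}3 .
\]
In stage $j=0,\dots,J$, run $M_j$ rounds of order $\nu_j$. Afterwards run $\lceil\log_4(1/\epsilon)\rceil$ $Y$-blocks of order $\lceil4\sqrt\Theta\rceil$. With probability at least $1-\delta$, the output is $\epsilon$-optimal. The total number of gradient steps is
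\[
O\bigl(\ell\sqrt\kappa\,(L+\sqrt L\log(1/\epsilon))\bigr),
\]
with an absolute implied constant.
\end{theorem}

\begin{proof}
Assume the exact case. We have $\nu_j=\lceil2/\sqrt{\lambda_j}\rceil$, so the weight $H^{(j)}$ used in stage $j$ satisfies $1\le\lambda_jH^{(j)}\le2$. Also $M_j\le3(\ell+j+1)$.

\emph{The stages.} We show by induction over the blocks that both factors have norm at most $1$ after each block, and that $\|R\|\le\lambda_j$ at the start of each block of stage $j$.

Lemma~\ref{lem:fejer} gives $x\phi(x)^2\le H$ on $[0,1]$. By \eqref{eq:blocks} and the induction hypothesis, a block of stage $j$ does not increase $\|R\|$, and it moves its factor by at most $\lambda_j\sqrt{H^{(j)}}\le\sqrt{2\lambda_j}$. By \eqref{eq:sum}, each factor has so far moved by at most
\[
\sum_jM_j\sqrt{2\lambda_j}\le30\,\ell\sqrt{2s}<\tfrac18,
\]
so the norm bound persists. At the end of stage $j$, apply Proposition~\ref{prop:compare} with $\lambda=\lambda_{j+1}$. Its product contains $M_j-1$ factors equal to $1+\lambda_jH^{(j)}\ge2$, and
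\[
2^{M_j-1}\ge e^{2\ell}\,2^{2j+1}=2K^2s^2/\lambda_{j+1}^2 .
\]
Hence $\|R\|\le\lambda_{j+1}$, which closes the induction. After stage $J$ we have $\|R\|\le\mu/2$.

\emph{Conditioning of $X$.} Let $Z=A^{-\top}Y$, which starts at $0$. By \eqref{eq:blocks}, a $Y$-block of weight $H$ maps $Z$ to
\[
Z\,P(X\T X)+X\phi(X\T X)=\begin{bmatrix}Z&\sqrt HI\end{bmatrix}\begin{bmatrix}P(X\T X)\\X\phi(X\T X)/\sqrt H\end{bmatrix}.
\]
The last matrix has norm at most $1$, because $P^2+x\phi^2/H\le P+x\phi=1$ on $[0,1]$. So $\|Z\|^2$ grows by at most $H$, and $\|Z\|^2\le\Theta$ after stage $J$. At that time $\|ZX\T-I\|=\|A^{-\top}R\T\|\le1/2$. It follows that $\sigma_r^2(X)\ge1/(4\Theta)$.

\emph{The final blocks.} These leave $X$ unchanged and have weight at least $4\Theta$. By Lemma~\ref{lem:fejer}, $\|P(XX\T)\|\le1/2$. Each of them therefore divides $\|R\|_F^2$ by at least $4$, starting from a value at most $\|A\|_F^2$.

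\emph{The cost.} We have $\ell+J+1=O(L)$ and $1/\lambda_J\le2\kappa/s=O(\ell^2\kappa)$. Summing geometric series, the stages take at most $2\sum_jM_j\nu_j=O(L\ell\sqrt\kappa)$ steps, and $\Theta=O(L\ell^2\kappa)$. Each final block takes $O(\sqrt\Theta)$ steps.
\end{proof}

Ward and Kolda point out that their argument needs $A$ to have rank exactly $r$. The comparison principle does not.

\begin{theorem}\label{thm:noisy}
Let $A$ have any rank at least $r$, where $r\le d$, and define $\theta(A)$ by \eqref{eq:theta}. Run AGD under Assumptions~\ref{ass:agd} and~\ref{ass:init}. With probability at least $1-\delta$, for every $\lambda>0$ with $2\theta(A)\le\lambda\le\sigma_1$,
\[
\|A-X_TY_T\T\|\le\lambda\qquad\text{at}\qquad T=\Bigl\lceil\frac3{\eta\lambda}\log\frac{2K\sigma_1}{\lambda}\Bigr\rceil .
\]
\end{theorem}

\begin{proof}
If $2\theta(A)>\sigma_1$ there is nothing to prove. Otherwise combine Propositions~\ref{prop:init} and~\ref{prop:stable} with Corollary~\ref{cor:decay}, at the rescaled level $\eta\lambda$.
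\end{proof}

The level $\theta(A)$ has the form of the usual error bound for a Gaussian range finder \cite{HMT11}. The theorem does not assert convergence to a best rank-$d$ approximation.

\section{Lower bounds for a fixed step size}

The function $f$ is quadratic in each factor. A step of size $\eta$ is nonexpansive for these quadratics exactly when $\eta\|Y\|^2\le2$ and $\eta\|X\|^2\le2$, respectively. This regime contains the runs analyzed in \cite{WK23} and in Theorem~\ref{thm:fixed}. Within it, no tuning of the step size or of the initial scale improves on our dependence on $\kappa$. Let $u_i,v_i$ denote the left and right singular vectors of $A$.

\begin{theorem}\label{thm:lower}
Let $A$ have rank $r$ and $\kappa\ge32$, and let $\Phi\in\R^{n\times d}$ satisfy $|\Phi\T v_r|\le|\Phi\T v_1|$. Run AGD from $X_0=cA\Phi$, $Y_0=0$, with arbitrary $c,\eta>0$. Suppose that $\eta\|X_t\|^2\le2$ and $\eta\|Y_t\|^2\le2$ for $t\le T$, and that $\|A-X_TY_T\T\|\le\zeta\sigma_r$ with $0<\zeta\le1/2$. Then:
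\begin{enumerate}
\item[(a)] $T\ge\frac1{20}\kappa\log\kappa$.
\item[(b)] If $\Phi\T v_r$ is orthogonal to $\Phi\T v_i$ for all $i<r$, then also $T\ge\frac1{64}\kappa\log(1/\zeta)$.
\end{enumerate}
\end{theorem}

A Gaussian $\Phi$ meets the hypothesis with probability $1/2$, by symmetry. So for the Gaussian sketch, and for every such $A$, the term $\kappa\log\kappa$ in Theorem~\ref{thm:informal}(a) is necessary once $\epsilon\le1/(4r\kappa^2)$.

Part (b) does not cover Gaussian sketches. It does cover those for which $V\T\Phi$ has orthonormal rows, where $V=[v_1,\dots,v_r]$. The proof of Theorem~\ref{thm:fixed} applies to these as well, since it only needs the singular values of $V\T\Phi$ to lie in $[\rho,3]$. For $\epsilon\le(r\kappa^2)^{-2}$ we may take $\zeta=\epsilon^{1/4}$, so for these sketches the term $\kappa\log(1/\epsilon)$ is necessary too.

\begin{proof}
Normalize $\eta=1$. From $s/2\le\|X_TY_T\T\|\le2$ we get $\mu\le4/\kappa$.

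(a) The vectors $x_t=X_t\T u_r$ and $y_t=Y_t\T v_r$ satisfy
\[
x_{t+1}=(I-Y_t\T Y_t)x_t+\mu y_t,\qquad y_{t+1}=(I-X_{t+1}\T X_{t+1})y_t+\mu x_{t+1}.
\]
The matrices in parentheses have norm at most $1$. Hence $\max\{|x_t|,|y_t|\}\le e^{2\mu t}|x_0|$, and then $|y_T|\le\mu Te^{2\mu T}|x_0|$. Moreover $|x_0|\le|X_0\T u_1|/\kappa\le\sqrt2/\kappa$. Since $u_r\T R_Tv_r=\mu-\ip{x_T}{y_T}$,
\[
\frac\mu2\le|x_T|\,|y_T|\le\frac{2\mu T}{\kappa^2}e^{16T/\kappa}.
\]
Thus $\kappa\le(4T/\kappa)e^{16T/\kappa}\le e^{20T/\kappa}$.

(b) The proof of (a) shows that $x_0\ne0$. Put $w=x_0/|x_0|$. Orthogonality gives $X_0w=|x_0|u_r$. By induction,
\[
X_tw=z_{2t-1}u_r,\quad X_t\T u_r=z_{2t-1}w,\quad Y_tw=z_{2t}v_r,\quad Y_t\T v_r=z_{2t}w,
\]
where $z_{-1}=|x_0|$, $z_0=0$, and
\[
z_{j+1}=z_{j-1}+e_jz_j,\qquad e_j=\mu-z_{j-1}z_j,\qquad e_{j+1}=(1-z_j^2)e_j .
\]
We claim that $z_j^2\le16/\kappa$ for all $j$. Assume this up to index $j\ge0$. Then $\mu=e_0\ge\dots\ge e_{j+1}\ge0$. For $0\le i\le j$ it follows that $0\le z_{i-1}\le z_{i+1}$ and
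\[
z_{i+1}^2-z_{i-1}^2=e_iz_i(z_{i-1}+z_{i+1})\le2\mu e_i .
\]
If $z_{j+1}^2<\mu$, the claim holds at $j+1$. Otherwise consider the terms whose index has the parity of $j+1$. The first one with square at least $\mu$ has square at most $2/\kappa^2+\mu+2\mu^2$. From then on $e_i$ is multiplied by at most $1-\mu$ every two steps, so the later increments sum to at most $2\mu$. Hence $z_{j+1}^2\le2/\kappa^2+3\mu+2\mu^2\le16/\kappa$, proving the claim. Finally,
\[
\zeta\mu\ge u_r\T R_Tv_r=e_{2T}\ge\mu(1-16/\kappa)^{2T}\ge\mu e^{-64T/\kappa}.\qedhere
\]
\end{proof}

\appendix

\section{Non-asymptotic singular value bounds}

\begin{prop}[{\cite[Theorem 1.1]{RV09}}]\label{prop:rv}
There are absolute constants $C_1,C_2>0$ such that a standard Gaussian matrix $G\in\R^{r\times d}$ with $d\ge r$ satisfies, for all $\tau>0$,
\[
\Pr\bigl(\sigma_r(G)\le\tau(\sqrt d-\sqrt{r-1})\bigr)\le(C_1\tau)^{d-r+1}+e^{-C_2d}.
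\]
\end{prop}

\begin{prop}[{\cite[Propositions 10.1 and 10.3]{HMT11}}]\label{prop:hmt}
For a fixed matrix $M$, a standard Gaussian matrix $G$ with $d$ columns, and $u\ge0$,
\[
\Pr\bigl(\|MG\|>\|M\|_F+(\sqrt d+u)\|M\|\bigr)\le e^{-u^2/2}.
\]
\end{prop}

\section{Proof of Proposition~\ref{prop:init}}\label{app:init}

Write $A_r=U\Sigma V\T$, $A'=A-A_r$ and $\Omega=V\T\Phi$. The matrix $\sqrt d\,\Omega\in\R^{r\times d}$ is standard Gaussian. Apply Proposition~\ref{prop:rv}, and apply Proposition~\ref{prop:hmt} with $u=\sqrt d$ to $M=V\T$ and to $M=A'$. With probability at least $1-\delta$,
\[
\sigma_r(\Omega)\ge\rho,\qquad\|\Omega\|\le3,\qquad\|A'\Phi\|\le2\|A'\|+\|A'\|_F/\sqrt d .
\]
The last quantity is at most $\theta(A)\le s/2$. Hence $\|X_0\|\le(3s+s/2)/(Cs)\le7/8$.

Let $B=Cs\,\Omega^\dagger V\T$, so that $\|B\|\le Ks$. Since $\Omega\Omega^\dagger=I$,
\[
N=A-X_0B=A'-A'\Phi\,\Omega^\dagger V\T,\qquad\|N\|\le\|A'\|+\|A'\Phi\|/\rho\le\theta(A).
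\]
If $A$ has rank $r$, then $N=0$. The relations $A=X_0B$ and $X_0=A\Phi/(Cs)$ then show that the column spans agree.\qed

\section{Proof of Lemma~\ref{lem:fejer}}\label{app:fejer}

By continuity we may take $x=\sin^2\vartheta$ with $0<\vartheta\le\pi/2$. We use the identity $\sin^2\beta-\sin^2\vartheta=\sin(\beta+\vartheta)\sin(\beta-\vartheta)$ and the product formula
\begin{equation}\label{eq:sine}
\sin\nu\vartheta=2^{\nu-1}\prod_{i=0}^{\nu-1}\sin(\vartheta+i\pi/\nu).
\end{equation}
Together with the Fourier expansion of the Fej\'er kernel, they give
\[
P(x)=\frac{\sin^2\nu\vartheta}{\nu^2\sin^2\vartheta}=1-\frac4{\nu^2}\sum_{i=1}^{\nu-1}(\nu-i)\sin^2i\vartheta .
\]
The first expression shows that $P\ge0$. The second shows that $P\ge1-Hx$, because $\sin^2i\vartheta\le i^2x$ and $\sum_i(\nu-i)i^2=\nu^2(\nu^2-1)/12$.

For the upper bound, suppose first that $\vartheta<\pi/\nu$. Differentiating the logarithm of \eqref{eq:sine} twice gives
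\[
\nu^2\csc^2\nu\vartheta-\csc^2\vartheta=g(\vartheta):=\sum_{i=1}^{\nu-1}\csc^2(\vartheta+i\pi/\nu).
\]
The function $g$ is even and convex on $(-\pi/\nu,\pi/\nu)$, and letting $\vartheta\to0$ on the left shows that $g(0)=H$. Hence $1/P(x)=1+xg(\vartheta)\ge1+Hx$. If instead $\vartheta\ge\pi/\nu$, then $x\ge4/\nu^2$. In this case $1+Hx\le\nu^2x$, while $P(x)\le1/(\nu^2x)$.

The bounds on $\phi$ follow by substituting $P=1-x\phi$.\qed

\section{Proof of Lemma~\ref{lem:window}}\label{app:window}

Shift time so that $t=0$; the initialization plays no role here. Denote the two sums by $S_X$ and $S_Y$, and set
\[
\Pi_j=(I-X_jX_j\T)\cdots(I-X_1X_1\T),\qquad\Gamma_j=(I-Y_0Y_0\T)\cdots(I-Y_{j-1}Y_{j-1}\T),
\]
with $\Pi_0=I$ and $\Gamma_0=I$. These matrices have norm at most $1$, and for $0\le j<M$,
\begin{equation}\label{eq:incr}
X_{j+1}-X_j=\Pi_jR_0\Gamma_jY_j,\qquad(Y_{j+1}-Y_j)\T=X_{j+1}\T\Pi_jR_0\Gamma_{j+1}.
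\end{equation}
Fix a unit vector $b$ and let $b_i=\Gamma_i\T b$, so that $b_{i+1}=(I-Y_iY_i\T)b_i$. Then $|b_{i+1}|^2\le|b_i|^2-|Y_i\T b_i|^2$. Consequently some $i\le j$ has $|Y_i\T b_i|\le(j+1)^{-1/2}$. Furthermore,
\[
Y_{i+1}\T b_{i+1}=(I-Y_i\T Y_i)Y_i\T b_i+(Y_{i+1}-Y_i)\T b_{i+1},
\]
so $|Y_i\T b_i|$ increases by at most $\|Y_{i+1}-Y_i\|$ in one step. This proves the first of the bounds
\[
\|\Gamma_jY_j\|\le(j+1)^{-1/2}+S_Y,\qquad\|X_{j+1}\T\Pi_j\|\le(j+1)^{-1/2}+S_X .
\]
The second follows from the same argument with $b_i=\Pi_ib$ and with $X_{i+1}$ in place of $Y_i$.

Insert these bounds in \eqref{eq:incr} and sum over $j<M$. With $S=\max\{S_X,S_Y\}$ we obtain
\[
S\le\lambda(2\sqrt M+MS)\le2\lambda\sqrt M+S/2 .
\]
Therefore $S\le4\lambda\sqrt M\le3\sqrt\lambda$.\qed

\end{document}
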